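# Equilibrium Bandits with Hysteresis: Learning the Best Reachable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an agent steers a hidden dynamical system for $T$ turns, using a knob with $K$ settings, and sees only noisy rewards. If a setting has several equilibria, earlier settings decide which one appears. The existing theory of equilibrium bandits then credits each setting with its worst equilibrium. We ask what it costs to compete with the best equilibrium that a sequence of settings can reach. For monotone dynamics with at most $m\ge2$ equilibria per setting, settling time $\tau$ and noise level $\sigma$, we prove that the minimax regret is of order $\min\{T,\sigma\sqrt{NT}+N\tau\}$, up to logarithms in the last term, where

$$N=2\sum_{j=0}^{m-1}\binom{K-2}{j}.$$

Thus a second equilibrium costs only a constant factor, and for large $K$ each further one costs a factor of order $\sqrt K$. We then show that observing one increasing statistic of the state lowers $N$ to at most $Km$, while a second knob raises it to $K^{\Theta(Km)}$ once $m\ge3$.

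## 1 Introduction

Many systems remember how they were driven. A temporary subsidy can leave a technology widely adopted after the subsidy ends, and a short lockdown can leave an epidemic at a low endemic level. One policy then has several equilibria, and past policies select among them. This is called hysteresis.

Chandak, Bistritz and Bambos (2023) introduced equilibrium bandits, in which an agent learns which action gives the best equilibrium of an unknown system. They assume one equilibrium per action. When there are several, they suggest measuring regret against the worst one. This can give up the entire reward. Take a switch that action 1 turns off, action 3 turns on and action 2 leaves alone, and pay the agent only for playing 2 while the switch is on. The worst equilibrium of every action pays nothing, yet playing 3 and then holding 2 pays forever.

We ask whether the agent can learn such routes. It never sees the state, so it cannot tell whether two routes lead to the same place. Without structure, two equilibria per action already force a search through $(K-1)!$ routes. We study monotone systems, in which higher actions and higher states lead to higher states. These include SIS epidemics and gradient play in games with strategic complementarities.

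We determine exactly how many routes must be tried, and from this the minimax regret. The answer does not depend on the dimension of the state. The main tool is a normal form: every reachable equilibrium has a unique route that we call a tight spiral. Each reversal in this route certifies another equilibrium of the final action, which bounds its length. Tightness can also be checked by comparing only states that are ordered. A single increasing statistic, such as the total number of infections, is therefore enough to list all reachable equilibria in linear time, even if many of them share its value.

### 1.1 Related Work

Bandits with an action-driven hidden state have been studied for dynamics that forget the past (Khosravi et al., 2023; Choi et al., 2025; Hwang et al., 2026). Our systems can remember forever. Ortner (2010) treats general deterministic dynamics, but with an observed state. Yang et al. (2018) use hysteresis to select equilibria in a known game.

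Our analysis starts from the physics of hysteresis. Sethna et al. (1993) showed that slowly driven monotone systems have return-point memory, and the reduction of an input to its nested extrema is classical (Brokate and Sprekels, 1996). Lemmas 1 and 2 restate these known facts. Mungan and Terzi (2019) decompose systems with return-point memory into trees of loops. For independent switches, Ferrari et al. (2022) give a bijection between reachable states and increasing subsequences of a permutation. These are the closest antecedents of Lemma 3. To our knowledge, the exact count in terms of $m$, the search with a scalar sensor and the regret bounds are new.

Our lower bounds use combination locks (Moore, 1956), which here must be monotone and have no state to spare, together with the averaging argument of Auer et al. (2002). Our upper bounds use MOSS (Audibert and Bubeck, 2009), fed through queues as in Joulani et al. (2013).

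## 2 Problem Formulation

At turn $t$ the agent picks $a_t\in\{1,\dots,K\}$ and observes $f(a_t;z_t)+\eta_t$. The hidden state then becomes $z_{t+1}=g(a_t;z_t)$. States lie in a closed set $\mathcal Z\subset\mathbb R^d$ of diameter at most 1 in some norm, and are ordered coordinatewise. The reward $f$ lies in $[0,1]$ and is $L$-Lipschitz in $z$, with $L\ge1$. The noise is i.i.d., centered and $\sigma$-subgaussian. Both $f$ and $g$ are unknown. We write $g^{(j)}(a;z)$ for the state after holding $a$ for $j$ turns.

**Assumption 1.** If $a\le b$ and $z\le z'$, then $g(a;z)\le g(b;z')$.

**Assumption 2.** Each action $a$ has a set $E_a$ of at most $m$ fixed points. Let $E=\bigcup_aE_a$. There are maps $F_a:E\to E_a$, sets $V_e\ni e$ for $e\in E$, and an integer $\tau\ge1$ such that, for all $a$, $e$ and $z\in V_e$:

- (a) $\|g^{(j)}(a;z)-F_ae\|\le\exp(1-j/\tau)$ for all $j\ge0$;
- (b) $g^{(j)}(a;z)\in V_{F_ae}$ for all $j\ge\tau$.

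The initial state lies in some $V_e$.

Thus $F_ae$ is the equilibrium that action $a$ produces from the vicinity of $e$. Unstable fixed points need not be counted. The contraction assumption of Chandak et al. implies Assumption 2 with $m=1$ and $V_e=\mathcal Z$.

A *move* holds one action for at least $\tau$ turns. A *word* $(a_0,\dots,a_k)$ is a sequence of actions, its *letters*, played as consecutive moves. From $e$, it *ends at* the pair $(a_k,F_{a_k}\cdots F_{a_0}e)$. We call such pairs *reachable* from $e$. The benchmark and regret are

$$x^*=\min_{e\in E}\ \max\{f(a;e'):(a,e')\text{ is reachable from }e\},\qquad R(T)=Tx^*-\mathbb E\sum_{t=1}^Tf(a_t;z_t).$$

The minimum allows for irreversible changes. If some action has a unique equilibrium, $x^*$ is simply the best reward reachable from it. We always have $x^*\ge\max_a\min_{e\in E_a}f(a;e)$, the benchmark of Chandak et al.

The agent knows $K,m,\tau,L,\sigma,T$ and may switch actions at any turn. Let $R^*(T)$ be its minimax regret over all such instances, in all dimensions.

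**Theorem 1.** Let $K\ge3$, $m\ge2$, $T\ge2$ and $N=2\sum_{j=0}^{m-1}\binom{K-2}{j}$. For a universal constant $C$,

$$\tfrac1{64}\min\left\{T,\ \sigma\sqrt{NT}+N\tau\right\}\ \le\ R^*(T)\ \le\ C\left(\sigma\sqrt{NT}+N\tau\log^2(LT)\right).$$

So $N$ plays the role of the number of arms. The table compares it with the other settings that we study.

| Equilibria per action | Effective number of arms |
|---|---|
| one | $K$ |
| two | $2K-2$ |
| three | $K^2-3K+4$ |
| any number | $2^{K-1}$ |
| $m$, with an increasing sensor (Theorem 3) | at most $Km$ |
| $m\ge3$, with two knobs (Theorem 4) | $K^{\Theta(Km)}$ |

The benchmark lets the system settle between changes. Theorem 4 in the Appendix shows that competing with routes that interrupt transients forces linear minimax regret.

## 3 Spiral Search Algorithm

The agent opens with the moves $1,K,1$. Let $\top$ and $\bot$ be the equilibria produced by the second and third moves. As we show in Section 4, every later move $K$ returns to $\top$, and every later move 1 returns to $\bot$. From now on, words are played from $\bot$.

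### 3.1 The Noiseless Case

A *spiral* is a word $(a_0,\dots,a_k)$, with $k\ge0$, such that

$$1=a_0<a_2<a_4<\dots<a_5<a_3<a_1\le K.$$

For example, $(1,9,3,7,5)$ is a spiral. Each subset of $\{2,\dots,K\}$ is the set $\{a_1,\dots,a_k\}$ of exactly one spiral. Call the actions $2,\dots,K-1$ *interior*, and let $\mathcal W$ be the set of spirals with at most $m-1$ interior letters. Then $|\mathcal W|=N$.

**Theorem 2.** Let $K\ge3$ and $m\ge2$.

- (a) In every instance, each pair reachable from $\bot$ is the end of a word in $\mathcal W$. No set of fewer than $N$ words has this property.
- (b) The ends of all words in $\mathcal W$ can be visited in at most $2N$ moves. If $\sigma=0$, this gives regret $O(N\tau\log(LT))$.

For $m=2$, the set $\mathcal W$ describes the familiar hysteresis loop, in which every setting is approached once from below and once from above.

### 3.2 The Noisy Case

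With noise, we treat each word as an arm. Traveling to an equilibrium is expensive, so samples are collected in blocks of doubling length. Put $D=\lceil\tau(1+\log(LT^3))\rceil$.

**Algorithm 1 (Spiral Search).** The input is a list of words that begin with 1, by default $\mathcal W$. Play the opening moves. Start MOSS with one arm per word, horizon $T$ and noise parameter $\sigma+1/T$. Give each word an empty queue. Repeat until turn $T$:

1. Let $w$ be the word that MOSS requests.
2. If its queue is empty and has been refilled $j$ times before:
   - Play $w$, and hold its last action for $D$ more turns.
   - Hold that action for another $2^j$ turns. Add independent uniform noise on $[-1/T,1/T]$ to each of these $2^j$ rewards, and queue them.
3. Remove the oldest sample from the queue of $w$ and give it to MOSS.

The added noise hides the small bias that remains after waiting.

### 3.3 The Case with a Sensor

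Often the agent sees an aggregate of the state. Suppose that it also observes $\phi(z_t)$, with independent $\sigma$-subgaussian noise. The function $\phi$ is unknown and $L$-Lipschitz. The agent knows a number $\delta\in(0,1]$ such that

$$\phi(e')-\phi(e)\ge\delta\quad\text{whenever } e\le e' \text{ are distinct points of the same }E_a.$$

For example, if $d$ players make binary choices, the fraction of adopters satisfies this with $\delta=1/d$. Incomparable equilibria may give identical readings.

**Theorem 3.** Let $n\le Km$ be the number of pairs reachable from $\bot$.

- (a) An agent that knows neither $m$ nor $n$ can list exactly one spiral for each pair, using at most $14n$ moves after the opening. It succeeds with probability at least $1-1/T$, unless the horizon ends first. Running Algorithm 1 on the list gives
$$R(T)=O\left(\sigma\sqrt{nT}+\frac{n\sigma^2\log T}{\delta^2}+n\tau\Big(m+\log\frac{LT}{\delta}\Big)\log T\right).$$
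- (b) Fix any dynamics with $n\ge4$ in which some action has a unique equilibrium, and let $\sigma>0$. For all large $T$, every agent has regret at least $\sigma\sqrt{nT}/4$ for some reward function, under Gaussian noise. This holds even if it knows $g$ and sees the state.

To leading order in $T$, and up to a constant, one increasing statistic is worth as much as full knowledge of the dynamics.

## 4 Regret Analysis

We break the proofs into lemmas, which are proved in the Appendix. "Between" includes the endpoints unless we say otherwise. The first lemma is return-point memory.

**Lemma 1.** Let $x\in E_a$ and $y=F_bx$. Then $x\le y$ if $a\le b$, and $x\ge y$ if $a\ge b$. Let $J$ be the set of points of $E$ between $x$ and $y$. Then $F_b$ equals $y$ on $J$, and $F_c(J)\subseteq J$ for every $c$ between $a$ and $b$. In particular, for such $c$,

$$F_bF_cx=F_bx.\tag{1}$$

Apply the lemma to the first two opening moves. It shows that $\bot=F_1\top$ lies in the corresponding set $J$, so $F_K\bot=\top$. Now apply it to $(x,y)=(\bot,\top)$ and $(\top,\bot)$. All later equilibria lie between $\bot$ and $\top$, where $F_1\equiv\bot$ and $F_K\equiv\top$.

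For a spiral, write $e_0=\bot$ and $e_i=F_{a_i}e_{i-1}$. For $i\ge1$, all letters after $a_i$ lie between $a_{i-1}$ and $a_i$. Hence, for $j\ge i\ge0$,

$$e_j\le e_i\ \ (i\text{ odd}),\qquad e_j\ge e_i\ \ (i\text{ even}),\qquad F_{a_i}e_j=e_i.\tag{2}$$

**Lemma 2.** Every word beginning with 1 can be reduced, by deleting letters, to a spiral that ends at the same pair. The spiral does not depend on the instance.

Different spirals may still end at the same pair. To choose among them, let $a_i'=a_i-1$ for odd $i$ and $a_i'=a_i+1$ for even $i$. Call a spiral *tight* if

$$F_{a_{i+1}}F_{a_i'}e_{i-1}\ \ne\ F_{a_{i+1}}F_{a_i}e_{i-1}\qquad(1\le i<k).\tag{3}$$

That is, reversing one setting earlier would change the next equilibrium. The two sides of (3) are comparable, so a sensor can test this condition.

**Lemma 3.** Every pair reachable from $\bot$ is the end of exactly one tight spiral.

Shortening a tight spiral produces other tight spirals with the same last letter. By uniqueness they end at different equilibria, which gives the next bound.

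**Lemma 4.** A tight spiral has $k\le m$. If $k=m\ge2$, replacing $a_1$ by $K$ does not change its end.

For the lower bounds, define a *lock* to be a finite partially ordered set with idempotent maps $F_a$ and a reachable *target* pair. We require that $F_as$ is nondecreasing in $a$ and $s$, that each $F_a$ has at most $m$ fixed points, and that $F_1$ is constant. A family of locks is *exclusive* if no word beginning with 1 ends at the targets of two of them.

**Lemma 5.** There is an exclusive family of $N$ locks.

**Lemma 6.** An exclusive family of $n\ge4$ locks implies $R^*(T)\ge\frac1{64}\min\{T,\sigma\sqrt{nT}+n\tau\}$.

The last lemma turns a list of routes into a regret bound.

**Lemma 7.** Run Algorithm 1 for at most $T$ turns on $n$ words, each with at most $h$ letters. Its regret against the best of their end pairs is
$$O\big(\sigma\sqrt{nT}+n\tau(h+\log(LT))\log T\big).$$

## 5 Applications

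We describe multistable versions of the two applications of Chandak et al. In both, Assumption 2 can be checked through the following condition.

**Proposition 1.** Let $g$ be continuous in $z$, and let each $E_a$ consist of at most $m$ locally exponentially stable fixed points. Suppose that, under each action $a$, every point of $E$ converges to a point of $E_a$, and that $z_1\in E$. Then Assumption 2 holds for some $\tau$.

### 5.1 SIS Epidemic with Reinforcement

Let $z_i\in[0,1]$ be the infected fraction at node $i$, and let the actions set infection rates $0\le\beta_1\le\dots\le\beta_K$. Put

$$g_i(a;z)=z_i+\Delta t\,\big(\beta_a(1-z_i)\psi_i(z)-\gamma z_i\big),$$

where $\psi_i\ge0$ is nondecreasing. Linear $\psi_i$ gives the usual networked SIS model. Superlinear terms describe reinforcement and can create bistability (Iacopini et al., 2019).

With $u=\beta_a\psi_i(z)$, the update is $z_i(1-\Delta t(u+\gamma))+u\Delta t$. It is nondecreasing in $u$, and also in $z_i$ when $\Delta t(u+\gamma)\le1$. So Assumption 1 holds for small steps. If the reward decreases with infections, the best reachable equilibrium of $a$ is $F_a\bot$, and $K$ words suffice for any $m$.

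### 5.2 Game with Strategic Complementarities

Let player $i$ update $z_i\in[0,1]$ by projected gradient ascent on $u_i(a;z)$, with step size $\alpha$. Suppose that $\partial_iu_i$ is nondecreasing in the subsidy level $a$ and in the other players' decisions. Then Assumption 1 holds when $\alpha|\partial_i^2u_i|\le1$. A planner who values adoption but pays for congestion has a nonmonotone reward. The best equilibrium may then be an intermediate one, which is what the longer spirals find.

## 6 Conclusions

An agent facing multiple equilibria need not settle for the worst one. In a monotone system with one knob, exactly $2\sum_{j<m}\binom{K-2}{j}$ routes are needed to cover all reachable equilibria, and this number determines the minimax regret. An increasing sensor reduces the search to one route per equilibrium.

The statistical term of Theorem 1 is tight up to a constant, while a logarithmic gap remains in the settling term. Our hard instances have finitely many states. Smooth flows in low dimension may be easier, since the agent can stop them partway, and their minimax regret is open.

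## A Appendix

### A.1 Limits of the Model

**Theorem 4.**

- (a) Without Assumption 1, for $m=2$ and $K\ge4$, the lower bound of Theorem 1 holds with $(K-1)!$ in place of $N$.
- (b) Let the actions form a $p\times q$ grid with the product order, where $p,q\ge2$ and $K=pq$. The upper bound holds with $2K$ in place of $N$ if $m=2$, and with $K^{Km}$ in general. If $m\ge3$ and $K\ge13$, the lower bound holds with $(u!)^{2(m-2)}$, where $u=\lceil K/6\rceil-1$.
- (c) Let $K=m=3$, $\tau=2$ and $\sigma=0$. For every agent and $T$, there is an instance satisfying both assumptions in which the agent earns at most $T/2$ in expectation. Yet a fixed sequence of $O(\log T)$ turns leads from any state of this instance to an equilibrium with reward 1.

*Proof.* (a) For each ordering $c_1,\dots,c_{K-1}$ of the actions $2,\dots,K$, take states $s_0,\dots,s_{K-1}$. Put $F_1\equiv s_0$ and $F_{c_1}\equiv s_1$. For $i\ge2$, let $F_{c_i}$ send $s_{i-1}$ and $s_i$ to $s_i$, and all other states to $s_0$. A word ends at $(c_{K-1},s_{K-1})$ only if, after merging consecutive repeats, it ends with this ordering. So the family is exclusive. The proof of Lemma 6 uses monotonicity only to verify Assumption 1, and therefore applies.

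(b) Use the least and greatest actions in place of 1 and $K$. Every action lies between them, so the stated properties of $\bot$ and $\top$ still hold, as do Lemmas 6 and 7.

Every reachable equilibrium of $a$ lies between $F_a\bot$ and $F_a\top$. If $m=2$, it equals one of them, so $2K$ words of at most three letters suffice. In general, a shortest route repeats no pair. The words of $Km$ letters that start with the least action therefore suffice. Lemma 7 gives both upper bounds, since we may assume $K^{Km}\le T$ in the second.

For the lower bound, consider a *code* $c_1,\dots,c_\ell$ with three properties: it avoids the least action, consecutive letters are incomparable, and $c_i\not\ge c_1$ for $i>1$. Take pairwise incomparable states $s_1,\dots,s_\ell$ between $\bot$ and $\top$. The least action sends everything to $\bot$. Every other action $x$ fixes $\top$, and

$$F_x\bot=\begin{cases}s_1&x=c_1,\\ \top&x>c_1,\\ \bot&\text{otherwise,}\end{cases}\qquad F_xs_i=\begin{cases}s_i&x=c_i,\\ s_{i+1}&x=c_{i+1},\\ \top&\text{for other }x\text{ with }x\ge c_1,\ x\ge c_i\text{ or }x\ge c_{i+1},\\ \bot&\text{otherwise.}\end{cases}$$

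Clauses involving $c_{\ell+1}$ are omitted.

These maps are monotone in the state, because $F_x\bot\le F_xs_i\le F_x\top$. For monotonicity in the action, only the states $s_i$ need checking. Let $x<y$ and $F_xs_i\ne\bot$. Then $y$ is strictly above one of $c_1,c_i,c_{i+1}$, so it is neither $c_i$ nor $c_{i+1}$. Hence $F_ys_i=\top$.

Each $F_x$ is idempotent, and its fixed points are among $\bot$, $\top$ and the $s_i$ with $c_i=x$. A word reaches $s_\ell$ only if, after merging consecutive repeats, it ends with the code. So distinct codes of equal length, with targets $(c_\ell,s_\ell)$, give an exclusive family.

Let $A=\{(i,j):i\le p/2,\ j>q/2\}$ and $B=\{(i,j):i>p/2,\ j\le q/2\}$. Each has at least $K/6$ elements, and every element of $A$ is incomparable to every element of $B$. Start the code with $c_1=\max A$, and append $m-2$ blocks. Each block alternates $u$ distinct letters of $B$ with $u$ distinct letters of $A\setminus\{c_1\}$, starting in $B$. Every action then has at most $m$ fixed points, and there are at least $(u!)^{2(m-2)}\ge4$ codes. Apply Lemma 6.

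(c) For $v\in\{2,3\}^j$, the consecutive pairs of the sequence

$$3,2,3,1,v_1,1,v_2,1,\dots,v_j,1,2$$

form a code in the $3\times3$ grid, from $c_1=(3,2)$ to $c_\ell=(1,2)$. Take the maps from (b), except that $F_{(2,2)}s_\ell=s_\ell$. They remain monotone: inputs below $(2,2)$ send $s_\ell$ to $\bot$ or $s_\ell$, inputs strictly above it send $s_\ell$ to $\top$, and $F_{(2,2)}$ fixes $\bot$ and $\top$.

Define $g(a;(b,s))=(a,F_{(b,a)}s)$, start at $(1,\bot)$, and embed the states as in A.7. This system is monotone, settles in two turns and has at most three equilibria per action. Pay 1 for action 2 at state $(2,s_\ell)$, and 0 otherwise. Playing $1,1$ and then the displayed sequence, one turn each, reaches that equilibrium.

If a system is at $s_\ell$, its code is spelled by the $\ell$ inputs starting at the latest $(3,2)$. So at most one of the $2^j$ systems pays at any turn. Take $j=\lceil\log_2(2T)\rceil$, fix the agent's randomness, and consider its actions when all rewards are zero. At least half of the systems never pay along this sequence. Averaging proves the claim. ∎

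### A.2 Proof of Lemma 1

We have $F_ae=\lim_jg^{(j)}(a;e)$. Hence $F_a$ fixes $E_a$, and $F_ae\le F_be'$ whenever $a\le b$ and $e\le e'$.

Suppose $a\le b$; the other case is symmetric. Then $x=F_ax\le F_bx=y$. For $e\in J$ and $a\le c\le b$,

$$x=F_ax\le F_ce\le F_by=y,\qquad y=F_bx\le F_be\le F_by=y.$$

Identity (1) follows because $F_cx\in J$. ∎

### A.3 Proof of Lemma 2

If the word is not a spiral, let $(a_0,\dots,a_k)$ be its longest spiral prefix and $c$ the next letter. We show that $a_k$ can be deleted.

If $k=0$, then $c=1$ and this is clear. Otherwise $c$ is not strictly between $a_{k-1}$ and $a_k$, which leaves two cases.

- If $a_k$ lies between $a_{k-1}$ and $c$, then (1) gives $F_ce_k=F_ce_{k-1}$.
- If $a_{k-1}$ lies between $a_k$ and $c$, then (1) and (2) give $F_ce_k=F_cF_{a_{k-1}}e_k=F_ce_{k-1}$.

Repeat until a spiral remains. The deletions depend only on the letters. ∎

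### A.4 Proof of Lemma 3

*Existence.* Among words that begin with 1 and end at the given pair, choose one minimizing $\sum_i|a_i-a_{i-1}|$. Deleting letters does not increase this sum, so by Lemma 2 we may take a spiral. If (3) failed at $i$, replacing $a_i$ by $a_i'$ would preserve the end and lower the sum by 2. So the spiral is tight.

*Uniqueness.* Suppose that distinct tight spirals $(a_i)$ and $(\tilde a_i)$ both end at $(a,e)$. A spiral has distinct letters, so neither is a prefix of the other. Let $i$ be the first position where they differ. We treat odd $i$; for even $i$, reverse all inequalities.

We may assume $\tilde a_i<a_i$. Since $a\le\tilde a_i$, the letter $a_i$ is not the last of its spiral. Put $y=F_{a_i'}e_{i-1}$. Applying (2) to both spirals, and using $\tilde a_i\le a_i'$, gives

$$e_{i+1}\le e\le F_{\tilde a_i}e_{i-1}\le y\le e_i.$$

Lemma 1, applied to $e_i$ and $e_{i+1}$, now gives $F_{a_{i+1}}y=e_{i+1}$. This contradicts (3). ∎

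### A.5 Proof of Lemma 4

We first record a consequence of (1). Suppose that $b,b',c,\tilde c$ is a weakly monotone sequence of actions. Then, for any $x\in E$,

$$F_cF_bx=F_cF_{b'}x\quad\Longrightarrow\quad F_{\tilde c}F_bx=F_{\tilde c}F_{b'}x.\tag{4}$$

Indeed, apply $F_{\tilde c}$ to both sides and use (1) on each.

Let $(a_0,\dots,a_k)$ be tight, with $k\ge1$ and $a=a_k$. For $0\le j<k$, the word $(a_0,\dots,a_j,a)$ is a spiral. It inherits (3) at positions before $j$. If $j\ge1$, the sequence $a_j,a_j',a,a_{j+1}$ is weakly monotone. By (4), a failure of (3) at position $j$ would imply a failure there in the original spiral.

So these $k$ spirals are tight. By Lemma 3, the points $F_ae_0,\dots,F_ae_{k-1}$ of $E_a$ are distinct, and hence $k\le m$.

If $k=m\ge2$, these points exhaust $E_a$, so $F_a\top=F_ae_j$ for some $j$. Since $e_j\le e_1\le\top$, it follows that $F_a\top=F_ae_1$. As $a_2\le a\le a_1\le K$, implication (4) with $x=\bot$ gives $F_{a_2}\top=F_{a_2}e_1$. Thus $a_1$ can be replaced by $K$. ∎

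### A.6 Proof of Lemma 5

The *anchor* of a spiral is $K$ if the spiral contains $K$, and 1 otherwise. All interior letters follow the anchor.

*Construction.* Fix $w\in\mathcal W$, with anchor $b_0$ and interior letters $b_1,\dots,b_j$. Let $b_{-1}$ be the other element of $\{1,K\}$, and put $r=\min\{j,m-2\}$. Take $r+2\le m$ states $s_{-1},s_0,\dots,s_r$, ordered in the same way as the numbers $b_{-1},b_0,\dots,b_r$.

For $i<r$, let $I_i$ be the real interval from $b_i$, included, to $b_{i+1}$, excluded. Let $I_r$ run from $b_r$, included, to $b_{r-1}$, excluded. Choose a noninteger $\theta$ strictly between $b_{r-1}$ and $b_r$. It lies in every $I_i$. Define

$$F_as=\begin{cases}\min\{s_i\ge s:\ a\in I_i\}&a>\theta,\\ \max\{s_i\le s:\ a\in I_i\}&a<\theta.\end{cases}$$

These sets are nonempty, because the interval of the top state contains $[\theta,K]$ and that of the bottom state contains $[1,\theta]$. Each $F_a$ is idempotent and nondecreasing in $s$. It is nondecreasing in $a$ because $\{i:a\in I_i\}$ shrinks as $a$ moves away from $\theta$.

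Only $I_0$ contains $b_0$, and only $I_{-1}$ contains $b_{-1}$. So $F_{b_0}\equiv s_0$ and $F_{b_{-1}}\equiv s_{-1}$. The target is the last letter of $w$, paired with $s_r$.

*Claim.* A spiral $v$ ends in state $s_r$ if and only if it has anchor $b_0$ and its interior letters begin with $b_1,\dots,b_r$.

If the anchor of $v$ is $b_{-1}$, the state goes to $s_{-1}$ and stays there, since $I_{-1}$ contains all interior actions. Otherwise the anchor leads to $s_0$.

Suppose that $v$ has followed $b_1,\dots,b_{i-1}$ and reached $s_{i-1}$, where $1\le i\le r$. If it ends here, it misses $s_r$. If not, its next letter $c$ and all later letters lie strictly between $b_{i-2}$ and $b_{i-1}$. There are three cases.

- If $c$ is strictly between $b_{i-1}$ and $b_i$, then so are all later letters. They lie in $I_{i-1}$, and the state stays at $s_{i-1}$.
- If $c=b_i$, then $c$ lies in $I_i$, but not in $I_{i-1}$ or in any $I_l$ with $l>i$. The state moves to $s_i$.
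- If $c$ is strictly between $b_i$ and $b_{i-2}$, then $c$ lies in no $I_l$ with $l\ge i-1$. The state moves to $s_{i-2}$. It stays there, since $I_{i-2}$ contains $c$ and all later letters.

Once $s_r$ is reached in this way, all remaining letters lie in $I_r$. This proves the claim. In particular, $w$ reaches its target.

*Exclusivity.* By Lemma 2, it suffices to show that a spiral $v$ ending at the target of $w$ determines $w$.

If $j\le m-2$, then $w$ is a prefix of $v$ with the same last letter, so $v=w$. If $j=m-1$, then $v$ has at least $m-1$ interior letters, and $w$ is determined by the anchor, the first $m-2$ interior letters and the last letter of $v$. The number of interior letters of $v$ tells us which case applies. ∎

### A.7 Proof of Lemma 6

Extend each lock by a register holding the last $\tau$ actions:

$$g(a;(s,u_1,\dots,u_\tau))=(F_as,a,u_1,\dots,u_{\tau-1}).$$

This system is monotone in the product order, settles exactly within $\tau$ turns and has at most $m$ equilibria per action. Start it at the equilibrium of action 1, and take $V_e=\{e\}$.

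Embed its finite state set by $z\mapsto(\mathbf 1\{y\le z\}-\tfrac12)_y$, with the maximum norm. This is an order embedding that puts distinct states at distance 1. So both assumptions hold, and every reward in $[0,1]$ is 1-Lipschitz.

The reward is 0 unless all register entries equal the current action. In that case it is $\tfrac12$, plus a bonus $\Delta\le\tfrac12$ at the target. Since $F_1$ is constant, $x^*=\tfrac12+\Delta$.

For an action sequence, let $T_w$ count the turns on which lock $w$ would pay its bonus. Exclusivity gives $\sum_wT_w\le T$. The regret in lock $w$ is at least $\Delta(T-\mathbb E_wT_w)$.

*The noise term.* For $\sigma>0$, use Gaussian noise and $\Delta=\frac12\min\{1,\sigma\sqrt{n/T}\}$. Let $P_0$ be the law of the actions and observations when no bonus is paid. It is the same for all locks, and the chain rule gives $\mathrm{KL}(P_0\|P_w)=\Delta^2\mathbb E_0T_w/(2\sigma^2)$. By the inequalities of Pinsker and Jensen,

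$$\frac1n\sum_w\mathbb E_wT_w\le\frac Tn+\frac{T\Delta}{2\sigma}\sqrt{\frac Tn}\le\frac T2.\tag{5}$$

So some lock has regret at least $\frac14\min\{T,\sigma\sqrt{nT}\}$.

*The settling term.* Use no noise and $\Delta=\frac12$. Fix the agent's randomness, and consider its first $t=\min\{T,\lfloor n\tau/4\rfloor\}$ actions when no bonus is paid.

A run of equal actions can earn the bonus of at most one lock. Every run other than the first needs more than $\tau$ turns to do so. Thus at most $1+t/\tau\le n/2$ locks would pay a bonus. In each remaining lock the agent follows the same sequence and loses at least $t/2$. No turn has negative regret, so the average regret is at least $t/4\ge\frac1{32}\min\{T,n\tau\}$.

The larger of the two bounds proves the lemma. ∎

### A.8 Proof of Lemma 7

We use the following bound (Lattimore and Szepesvári, 2020, Theorem 9.1, after rescaling). On $n$ arms with independent $s$-subgaussian samples and gaps $\Delta_w$, MOSS has expected regret at most $39s\sqrt{nT}+\sum_w\Delta_w$ over $T$ requests.

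Let $\mu_w$ be the reward at the end pair of $w$, and let $\Delta_w=\max_v\mu_v-\mu_w$. Each word begins by returning to $\bot$. By Assumption 2 and the choice of $D$, every queued sample of $w$ has the form $\mu_w+\beta+\eta+\xi$. Here $\xi$ is the added noise, and $\beta$ is determined by the past, with $|\beta|\le T^{-3}$.

Because $\xi$ is uniform on $[-1/T,1/T]$, the conditional law of this sample is within total variation $T^{-2}/2$ of the law with $\beta=0$. There are at most $T$ samples. So the run is within total variation $1/(2T)$ of an ideal run with unbiased samples.

Let $Q_w$ be the number of samples collected for $w$. A block of size $2^j$ is triggered by request number $2^j$ for $w$, so $Q_w$ is at most twice the number of requests for $w$. MOSS makes at most $T$ requests. In the ideal run, therefore,

$$\mathbb E\sum_w\Delta_wQ_w\le78(\sigma+1/T)\sqrt{nT}+2n.$$

The sum lies in $[0,T]$, so its true expectation is larger by at most $\frac12$. The biases cost at most $T^{-2}$ more.

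There are at most $n(1+\log_2T)$ blocks. Each spends at most $h\tau+D$ turns traveling and waiting, and the opening takes $3\tau$ turns. Each of these turns costs at most 1. ∎

### A.9 Proofs of Theorems 1 and 2

By Lemma 3, each reachable pair is the end of a tight spiral. If $k<m$, this spiral is in $\mathcal W$. Otherwise Lemma 4 gives $k=m$, and replacing $a_1$ by $K$ yields a word of $\mathcal W$ with the same end. Conversely, a set of words that reaches the targets of all the locks of Lemma 5 has at least $N$ elements. This proves Theorem 2(a).

The set $\mathcal W$ is closed under taking prefixes, so it forms a tree. One move leads from a word to any child. By (2), replaying the parent's last letter leads back. A depth-first traversal therefore takes at most $2N$ moves.

If $\sigma=0$, hold each move for $D+1$ turns, which reveals each equilibrium reward to within $T^{-3}$. Then play the best word and hold its last action. The regret is $O(ND)$, which proves Theorem 2(b).

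The lower bound of Theorem 1 follows from Lemmas 5 and 6. For the upper bound, we may assume $N\le T$. Words in $\mathcal W$ have at most $1+\min\{m,K-1\}\le1+\log_2N$ letters. By Theorem 2(a), the best of their ends has reward at least $x^*$. Apply Lemma 7. ∎

### A.10 Proof of Theorem 3

(a) Tight spirals are closed under taking prefixes. By Lemma 3, they form a tree with $n$ nodes. The children of the root are $(1,b)$ for $2\le b\le K$. We traverse the tree depth first, and find the children of each node just before entering it.

Suppose that we are at a node $w$, with end pair $(a,e)$, and are about to enter its child $wb$. Let $b'$ be the neighbor of $b$ on the side of $a$. For $c$ strictly between $a$ and $b$, the spiral $wbc$ is tight exactly when

$$F_cF_be\ne F_cF_{b'}e.$$

To test this, play the six moves $b,c,a,b',c,a$, and read the sensor during both moves $c$. By (2), each move $a$ restores $e$. The two equilibria being read are comparable points of $E_c$. Their sensor values are equal if they coincide, and otherwise differ by at least $\delta$.

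Test the values of $c$ in order from $b'$ toward $a$, and stop at the first equality. By (4), all further values would also give equality. Each unequal outcome discovers a node, and each node accounts for at most one equal outcome. So there are at most $2n$ tests, and at most $12n+2n$ moves in total.

For a reading, hold $c$ for $\lceil\tau(1+\log(10L/\delta))\rceil$ turns. Then average $1+\lceil200\sigma^2\delta^{-2}\log(2T^2)\rceil$ further observations. The bias is at most $\delta/10$, and the averaged noise exceeds $\delta/10$ in absolute value with probability at most $T^{-2}$.

Declare equality when two readings differ by less than $\delta/2$. There are at most $T$ readings, so all tests are correct with probability at least $1-1/T$.

On this event, the search takes $O\big(n\tau\log(10L/\delta)+n\sigma^2\delta^{-2}\log T\big)$ turns. The complementary event contributes at most 1 to the regret. The listed words have at most $m+1$ letters by Lemma 4, so Lemma 7 completes the bound.

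(b) Let $\Delta=\frac\sigma2\sqrt{n/T}$. For each reachable pair $w=(a_w,e_w)$, define

$$f_w(a;z)=\tfrac12+\mathbf 1\{a=a_w\}\,\big(\Delta-\|z-e_w\|\big)_+.$$

For large $T$, these rewards lie in $[0,1]$ and their bonuses have disjoint supports. Playing the action with a unique equilibrium and then action 1 leads from every point of $E$ to $\bot$. Hence $x^*=\frac12+\Delta$.

Let $T_w$ count the turns on which bonus $w$ is positive, so that $\sum_wT_w\le T$. The state is a known function of the actions, and carries no information about $w$. Thus $\mathrm{KL}(P_0\|P_w)\le\Delta^2\mathbb E_0T_w/(2\sigma^2)$, and (5) applies. Some $f_w$ has regret at least $\Delta T/2=\sigma\sqrt{nT}/4$. ∎

### A.11 Proof of Proposition 1

Let $F_ae$ be the limit from $e$ under $a$. By continuity and the finiteness of $E$, there is a radius $r\in(0,1]$ with the following property. For all $e$ and $a$, the closed ball $V_e$ of radius $r$ in $\mathcal Z$ is carried, in a bounded number of steps, into a neighborhood of $F_ae$ where convergence is exponential.

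Hence $\|g^{(j)}(a;z)-F_ae\|\le C_0\lambda^j$ for $z\in V_e$, with common constants $C_0$ and $\lambda<1$. Choose $\tau$ so that $C_0\lambda^\tau\le r$ and $\lambda\le\exp(-1/\tau)$. Both parts of Assumption 2 then hold for $j\ge\tau$. For $j<\tau$, part (a) holds because $\mathcal Z$ has diameter at most 1. ∎
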